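# On the Best Split of Data for Decentralized SGD: A Variance–Heterogeneity Trade-off on Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wai showed that decentralized SGD (DSGD) catches up with centralized SGD sooner when its $n$ agents hold the same data distribution. We ask how much faster the same algorithm can be made by dividing that distribution differently. We assume data with a bounded density on $[0,1]^k$, $k\ge3$, and a possibly non-convex loss whose gradient and Hessian are Lipschitz in the parameter and the sample. Mixing is lazy and symmetric with spectral gap $\rho$, the step size is constant and at most $\rho/2$, and the horizon is $T\ge\max\{n^3,1/\rho\}$. We show that the worst-case rate of any split is determined by two numbers, a variance and a graph-weighted heterogeneity. We find their optimal trade-off up to logarithmic factors on every vertex-transitive network, and up to constants on the $D$-dimensional torus. There, the best worst-case time-averaged squared gradient norm over all splits has order
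$$\frac1{\rho T}+T^{-2/3}+(nT)^{-\frac{q}{2q-1}}+\frac{1}{\sqrt{n^{1+2/k}T}},\qquad q=k\Big(1+\frac2D\Big),$$
whereas homogeneous data give $1/(\rho T)+1/\sqrt{nT}$.

## I. Introduction

Suppose that $n\ge2$ agents on a connected graph seek a stationary point of
$$f(\theta)=\frac1n\sum_{i=1}^nf_i(\theta),\qquad f_i(\theta)=\mathbb E_{z\sim\mathsf B_i}[\ell(\theta;z)].\tag{1}$$
The objective depends on the local distributions only through their average $\mathsf B$. We call any family of distributions $\mathsf S=(\mathsf B_1,\dots,\mathsf B_n)$ with average $\mathsf B$ a *split* of $\mathsf B$. When data are assigned to machines before training, the split is a design choice. The *homogeneous* split takes $\mathsf B_i=\mathsf B$ for all $i$.

After a transient time, DSGD matches the rate $1/\sqrt{nT}$ of centralized SGD (CSGD) with $n$ samples per step [3], [4]. Li and Wai [1] shortened the bound on this time to $O(n^{4/3}/\rho^{8/3})$ when the local Hessians are equal and Lipschitz. With a tuned step size, their bound is $O(n^{5/3}/\rho^{8/3})$ [2]. Their experiment compares two splits of one dataset, and the homogeneous split wins.

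Later analyses also treat heterogeneity as a cost. Takezawa et al. [5] refine the noise term using all eigenvalues of the mixing matrix, but retain a heterogeneity term of order $(\rho T)^{-2/3}$. Le Bars et al. [6] and Dandi et al. [7] reduce this term by fitting the graph or its weights to given local distributions. For strongly convex problems, Versini et al. [8] express the first-order bias through the pseudo-inverse of the graph Laplacian.

These works take the noise level as given. However, the split also determines the noise. If each agent holds a small cell of a $k$-dimensional data space, the averaged gradient is a stratified estimate, with variance of order $n^{-1-2/k}$ in place of $n^{-1}$. This is classical in quadrature [9], and stratification has been used in centralized SGD [10]. Such a split is strongly heterogeneous, so it gives up the cancellation on which [1] rests. This raises the question:

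> *Over all splits of a given distribution, how fast can DSGD converge, and when does it beat homogeneous data?*

We answer it for the recursion and error measure of [1], under assumptions A1–A4 below, with constant step sizes $\gamma\le\rho/2$ and horizons $T\ge\max\{n^3,1/\rho\}$. Our contributions are:

- We determine the worst-case rate of **every split** up to constants, in terms of a variance $V$ and a heterogeneity $H$ (Theorem 1).
- We prove that **no split makes both small**, and construct splits that meet this lower bound up to logarithmic factors on every vertex-transitive network (Theorem 2). The construction uses discrepancy rounding and does not depend on the loss.
- On rings and tori, we obtain the **optimal rate over all splits** up to constants (Corollary 2). It is better than the homogeneous rate once $n$ is large and $T\gg n^3+n/\rho^2$. The speedup eventually reaches $n^{1+2/k}$, and we find the exact order of the time this takes.

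The eventual speedup is what stratification predicts. The new content is the price that the network charges for it, with a lower bound valid for all splits. Our lower bounds do not cover varying step sizes or other algorithms. The term $1/(\rho T)$ is shown to be necessary only within the stated step-size range.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $P=I-\mathbf 1\mathbf 1^\top/n$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $k$ and $\beta$ from A2, and also on $D$ in statements about tori.

## II. Problem Statement and Assumptions

Starting from $\theta_i^0=0$, DSGD performs
$$\theta_i^{t+1}=\sum_{j=1}^nW_{ij}\theta_j^t-\gamma\nabla\ell(\theta_i^t;z_i^{t+1}),\qquad z_i^{t+1}\sim\mathsf B_i,\tag{2}$$
with all samples independent. Let $\bar\theta^t=\frac1n\sum_i\theta_i^t$.

**A1.** *$W$ is symmetric, nonnegative and doubly stochastic, its graph is connected, and $W_{ii}\ge1/2$ for all $i$.*

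The Laplacian $\Delta=I-W$ has eigenvalues $0=\nu_1<\nu_2\le\dots\le\nu_n\le1$, orthonormal eigenvectors $u_1,\dots,u_n$ and pseudo-inverse $\Delta^+$. The spectral gap is $\rho=\nu_2$.

**A2.** *$\mathsf B$ has a density bounded by $\beta$ on $\mathsf Z=[0,1]^k$, where $k\ge3$.*

**A3.** *The loss $\ell:\mathbb R^d\times\mathsf Z\to\mathbb R$ is continuous and twice differentiable in $\theta$. Both $\nabla\ell$ and $\nabla^2\ell$ are 1-Lipschitz in $\theta$ and 1-Lipschitz in $z$. Moreover, $f(0)-\inf f\le1$.*

For every split, these conditions imply the assumptions of [1], with $L=L_H=1$ and $\sigma,\varsigma,\varsigma_H\le\sqrt k$. The regularity in $z$ is an addition to [1]. It is what links the split to the gradient noise.

The worst-case error is
$$R(\mathsf S,\gamma,T)=\sup_{d,\ \ell\text{ satisfying A3}}\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar\theta^t)\|^2.\tag{3}$$
We set $R(\mathsf S,T)=\inf_{0<\gamma\le\rho/2}R(\mathsf S,\gamma,T)$ and $R^\star(T)=\inf_{\mathsf S}R(\mathsf S,T)$. This range contains every constant step size allowed by the theorems of [1].

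### A. Convergence of DSGD: A Given Split

For matrices with $n$ rows, define
$$\langle X,Y\rangle=\tfrac1n\operatorname{tr}(X^\top Y),\quad |X|^2=\langle X,X\rangle,\quad |X|_+^2=\langle X,\Delta X\rangle,\quad |X|_-^2=\langle X,\Delta^+X\rangle.$$
For a vector-valued map $g$ on $\mathsf Z$, let $G[g]$ have rows $\int g\,d\mathsf B_i$. Let $c_i$ be the mean of $\mathsf B_i$ and $V_i=\int\|z-c_i\|^2d\mathsf B_i$. The *variance* and *heterogeneity* of the split are
$$V=\frac1n\sum_iV_i,\qquad H=\sup_{g\ 1\text{-Lipschitz}}|G[g]|_-^2.\tag{4}$$
Here $g$ takes values in any Euclidean space. Hilbert-valued maps give the same supremum, since one can project onto the span of the $n$ rows. Note that $H\le k/\rho$.

We will use one property of $\mathsf B$ repeatedly. With $c_0=\frac14(2\beta)^{-1/k}$, every nonempty set $\mathcal C$ of at most $M$ points satisfies
$$\int\operatorname{dist}(z,\mathcal C)\,d\mathsf B\ge c_0M^{-1/k}.\tag{5}$$
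Indeed, the balls of radius $2c_0M^{-1/k}$ around $\mathcal C$ carry at most half the mass. It follows that
$$V\ge c_0^2n^{-2/k},\qquad V+H\ge c_0^2.\tag{6}$$
For the first bound, take $\mathcal C=\{c_1,\dots,c_n\}$. For the second, take $g(z)=z$. The variance of $\mathsf B$ is then $V+|PG[g]|^2\le V+H$, and (5) applies with $M=1$.

**Theorem 1.** *Under A1–A3, for every split and every $T\ge\max\{n^3,1/\rho\}$,*
$$R(\mathsf S,T)\asymp\frac1{\rho T}+\sqrt{\frac V{nT}}+\Big(\frac HT\Big)^{2/3}.\tag{7}$$
*For $T\le n^3$, every split has $R(\mathsf S,T)\gtrsim1/\sqrt{nT}$.*

The second statement explains our focus on $T\ge n^3$: before that time, no split beats the CSGD rate. The homogeneous split has $V\asymp1$ and $H=0$, so (7) gives
$$R(\mathsf S_{\rm hom},T)\asymp\frac1{\rho T}+\frac1{\sqrt{nT}}.\tag{8}$$
No sharper analysis of homogeneous data can improve (8). Any further gain must come from the split.

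## III. Main Results

A small case study shows what can be gained. Let $\mathsf B$ be uniform, cut the cube at $z_1=1/2$, and give each half to $n/2$ agents on a ring. If the two groups form two arcs, then $G[g]$ for $g(z)=z_1$ has a component of constant size on the slowest nonconstant eigenvectors, and $H\asymp1/\rho$. If the groups alternate, then $PG[g]$ lies along the fastest eigenvector for every $g$, and $H\lesssim1$. The two splits have the same variance.

Two cells reduce $V$ only by a constant factor. A larger reduction needs many cells, arranged so that every Lipschitz function of the data oscillates rapidly across the graph. We now determine how far this is possible.

### A. Convergence of DSGD: The Best Split

**A4.** *The permutations of the agents that preserve $W$ act transitively.*

Our main example is the *torus* $\mathbb Z_N^D$ with $N\ge3$, $n=N^D$, $W_{ii}=1/2$, and weight $1/(4D)$ on each edge. The ring is the case $D=1$. For integers $1\le r<n$, put
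$$\Psi(r)=\max_{r<s\le n}\ \frac{(s/n)^{2/k}}{\nu_s}\Big(\frac sn+\frac1s\Big),\tag{9}$$
and let $\Psi(n)=0$.

**Theorem 2.** *Under A1, A2 and A4, there is $c=c(k,\beta)>0$ such that the following hold for every integer $1\le r<n$.*

*(a) Every split with $V\le c\,(r/n)^{2/k}$ has $H\gtrsim\Psi(r)/\log n$.*

*(b) Some split has $V\lesssim(r/n)^{2/k}$ and $H\lesssim\Psi(r)\log^2n$.*

*On tori, both statements hold without the logarithmic factors.*

Part (b) does not use the density bound. It therefore also applies to the empirical distribution of a finite dataset.

**Corollary 1.** *Under A1–A4, for $T\ge\max\{n^3,1/\rho\}$, the rate $R^\star(T)$ is within a factor $O(\log^{4/3}n)$ of*
$$\frac1{\rho T}+\min_{1\le r\le n}\left\{\frac{(r/n)^{1/k}}{\sqrt{nT}}+\Big(\frac{\Psi(r)}T\Big)^{2/3}\right\}.\tag{10}$$

**Corollary 2.** *On the torus, under A2 and A3, let $q=k(1+2/D)$ and $T\ge n^3$. Then*
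$$R^\star(T)\asymp\frac1{\rho T}+\Phi(T),\qquad\Phi(T)=T^{-2/3}+(nT)^{-\frac q{2q-1}}+\frac{n^{-1/k}}{\sqrt{nT}}.\tag{11}$$
*If $1/(\rho T)\le\Phi(T)$, then $R(\mathsf S,\gamma,T)\gtrsim\Phi(T)$ for every split and every $\gamma\in(0,1]$.*

We draw two consequences for tori with $T\ge n^3$. First, comparing (8) with (11), the ratio $R^\star(T)/R(\mathsf S_{\rm hom},T)$ tends to zero exactly when $n\to\infty$ and $T/(n^3+n/\rho^2)\to\infty$. On the ring and the two-dimensional torus, this threshold has order $n/\rho^2$. This is also the time at which (8) reaches the CSGD rate. On these networks, homogeneous data stop being optimal as soon as their transient time is over.

Second, $R^\star(T)$ has the order of the last term in (11) exactly when
$$T\gtrsim n^{3+6/k}\max\{1,\ n^{8/D-8/k}\}.\tag{12}$$
This is the transient time for the speedup $n^{1+2/k}$. Its exponent is free of the network if and only if $D\ge k$. For comparison, combining the stratified variance with the heterogeneity term $(\rho T)^{-2/3}$ of [4], [5] gives $n^{3+6/k+8/D}$, which is larger by a factor $n^{8/\max\{k,D\}}$.

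As an illustration, take the ring with $k=5$, the network and data dimension used in the experiment of [1]:

| Horizon $T$ | Homogeneous split | Best split |
|---|---|---|
| $n^3$ to $n^5$ | $n^2/T$ | $n^2/T$ |
| $n^5$ to $n^{73/14}$ | $(nT)^{-1/2}$ | $n^2/T$ |
| $n^{73/14}$ to $n^{53/5}$ | $(nT)^{-1/2}$ | $(nT)^{-15/29}$ |
| beyond $n^{53/5}$ | $(nT)^{-1/2}$ | $n^{-7/10}T^{-1/2}$ |

In the third range, the optimal number of cells grows with $T$.

## IV. Proof Outline

This section derives the results from five lemmas, which are proved in the appendices.

*Proof of Theorem 1.* As in [1], we expand the local gradients around $\bar\theta^t$. For a heterogeneous split the linear term no longer cancels. We bound it through the duality between $|\cdot|_+$ and $|\cdot|_-$, which costs no factor $1/\rho$.

**Lemma 1 (Upper Bound).** *Under A1–A3, for $0<\gamma\le\rho/2$,*
$$R(\mathsf S,\gamma,T)\lesssim\frac1{\gamma T}+\frac{\gamma V}n+\gamma^2(1+H^2).$$

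**Lemma 2 (Lower Bound).** *Under A1–A3, for $0<\gamma\le1$,*
$$R(\mathsf S,\gamma,T)\gtrsim\min\Big\{1,\ \frac1{\gamma T}+\frac{\gamma V}n+\min\{\gamma,\rho\}^2H^2\Big\}.$$

The infimum of $1/(\gamma T)+\gamma V/n+\gamma^2H^2$ over $\gamma\le\rho/2$ has the order of the right side of (7). This order is attained at
$$\gamma=\min\{\rho/2,\ \sqrt{n/(VT)},\ (H^2T)^{-1/3}\}.$$
For $T\ge1/\rho$, the right side of (7) is $O(1)$, so Lemma 2 gives the lower bound.

For the upper bound, we must absorb the extra term $\gamma^2$ in Lemma 1. By (6), either $H\gtrsim1$ or $V\gtrsim1$. In the first case, $\gamma^2\lesssim\gamma^2H^2$. In the second, $T\ge n^3$ gives $\gamma\lesssim1/n$, so $\gamma^2\lesssim\gamma V/n$.

For $T\le n^3$, we have $T^{-2/3}\ge(nT)^{-1/2}$, and the last claim follows from Lemma 2 and (6). ∎

*Proof of Theorem 2.* The two summands in (9) come from different obstructions. The first is global: a gossip average that puts enough weight on one agent cannot resemble $\mathsf B$ at fine scales. The second is local: a small group of low-variance agents must miss much of the data space.

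In Lemmas 3 and 4, we assume A1, A2, A4, $2\le s\le n$ and $V\le c\,(s/n)^{2/k}$, where $c=c(k,\beta)$ is sufficiently small.

**Lemma 3 (Global Obstruction).** *$H\gtrsim(s/n)^{1+2/k}/\nu_s$.*

**Lemma 4 (Local Obstruction).** *$H\gtrsim(s/n)^{2/k}/(s\,\nu_s\log n)$. On tori, the logarithm can be omitted.*

Applying both lemmas to every $s>r$ proves (a).

For (b), we halve the data space repeatedly, and divide the agents holding each cell between its two halves. Each division is exactly balanced against $u_1,\dots,u_r$ and approximately balanced against the other eigenvectors. From now on, $s_l=2^lr$, where $l$ ranges over the integers $l\ge0$ with $s_l<n$.

**Lemma 5 (Construction).** *Assume A1 and A4. For every distribution $\mathsf B$ on $[0,1]^k$ with $k\ge3$, and every $1\le r<n$, some split has $V\lesssim(r/n)^{2/k}$ and*
$$\sqrt H\lesssim\frac{(r/n)^{1/k}}{\sqrt{r\,\nu_{r+1}}}+\sum_l\frac{(s_l/n)^{1/2+1/k}}{\sqrt{\nu_{s_l+1}}}.\tag{13}$$

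There are $O(\log n)$ terms in (13), and each is $O(\sqrt{\Psi(r)})$. This proves (b).

On the torus, the eigenvalues of $\Delta$ are
$$\frac1{2D}\sum_{a=1}^D\Big(1-\cos\frac{2\pi h_a}N\Big)\asymp\frac{\|h\|^2}{N^2},\qquad h\in\mathbb Z^D\cap(-N/2,N/2]^D.$$
Hence $\nu_s\asymp(s/n)^{2/D}$ for $s\ge2$. The sum in (13) is then comparable to a geometric sum with ratio $2^{1/2+1/k-1/D}\ne1$. It has the order of its largest term, which removes the logarithm. ∎

*Proof of Corollary 1.* For the upper bound, combine Theorem 1 with Theorem 2(b), using the homogeneous split for $r=n$.

For the lower bound, fix a split. Let $r$ be the least positive integer below $n$ with $V\le c(r/n)^{2/k}$, or $r=n$ if there is none. By minimality, or by (6) when $r=1$, we have $V\gtrsim(r/n)^{2/k}$. Theorem 2(a) gives $H\gtrsim\Psi(r)/\log n$, and Theorem 1 concludes. On tori, neither direction loses a logarithm. ∎

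*Proof of Corollary 2.* On the torus, $1/\rho\le DN^2/4\le n^3$, so the preceding proof applies. For $r<n$, put $v=(r/n)^{1/k}\ge n^{-1/k}$. The eigenvalue estimate gives
$$\Psi(r)\asymp1+\frac{v^{2-q}}n+\mathbb 1_{\{D=1\}}\,v^{2-k}.\tag{14}$$
The function $v/\sqrt{nT}$ increases with $v$, while $(v^{2-q}/(nT))^{2/3}$ decreases. They meet at $v_*=(nT)^{-1/(4q-2)}$, with common value $(nT)^{-q/(2q-1)}$. Thus the expression in braces in (10) is $\gtrsim\Phi$ for all $r<n$. The same holds for $r=n$, because $T\ge n^3$. Consequently, every split satisfies
$$\sqrt{V/(nT)}+(H/T)^{2/3}\gtrsim\Phi,\tag{15}$$
which gives the lower bound in (11).

For the upper bound, choose $r<n$ with $v\asymp\max\{v_*,n^{-1/k}\}$. Only the last term of (14) remains to be checked, so let $D=1$ and $q=3k$. If $v^{-k}\ge\sqrt n$, then $v^{2-k}\le v^{2-q}/n$. Otherwise $v^{2-k}\le v\sqrt n$, and
$$\Big(\frac{v\sqrt n}T\Big)^{2/3}=\Big(\frac v{\sqrt{nT}}\Big)^{2/3}\Big(\frac{n^2}T\Big)^{1/3}\lesssim\frac v{\sqrt{nT}}+\frac1{\rho T}.$$

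Finally, let $\rho/2<\gamma\le1$ and $\rho T\Phi\ge1$. By (15), either $\rho V/n\gtrsim\rho T\Phi^2\ge\Phi$ or $\rho^2H^2\gtrsim\rho^2T^2\Phi^3\ge\Phi$. Lemma 2 gives the last claim. ∎

## V. Conclusions

In the setting studied here, homogeneous data are one endpoint of a trade-off between variance and heterogeneity. On vertex-transitive networks, the spectrum of the mixing matrix and the data dimension determine this trade-off up to logarithmic factors. On tori, they determine the best constant-step rate of DSGD up to constants. The gain in error over homogeneous data is at most of order $n^{1/k}$, so it matters most for low-dimensional data. It remains open whether the logarithms can be removed in general, and what replaces (9) without transitivity.

## References

[1] Q. Li and H.-T. Wai, "On the role of data homogeneity in multi-agent non-convex stochastic optimization," arXiv:2208.13162, 2022.

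[2] Q. Li and H.-T. Wai, "Tighter analysis for decentralized stochastic gradient method: Impact of data homogeneity," arXiv:2409.04092, 2024.

[3] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," NeurIPS, 2017.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[5] Y. Takezawa, A. Koloskova and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[6] B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie and A.-M. Kermarrec, "Refined convergence and topology learning for decentralized SGD with heterogeneous data," AISTATS, 2023.

[7] Y. Dandi, A. Koloskova, M. Jaggi and S. U. Stich, "Data-heterogeneity-aware mixing for decentralized learning," arXiv:2204.06477, 2022.

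[8] L. Versini, P. Mangold and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[9] S. Haber, "A modified Monte-Carlo quadrature," *Math. Comp.*, vol. 20, 1966.

[10] P. Zhao and T. Zhang, "Accelerating minibatch stochastic gradient descent using stratified sampling," arXiv:1405.3080, 2014.

[11] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, AMS, 1994.

[12] D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste, "Sobolev inequalities in disguise," *Indiana Univ. Math. J.*, vol. 44, 1995.

[13] S. Goel, R. Montenegro and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.*, vol. 11, 2006.

[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[15] N. Bansal and S. Garg, "Algorithmic discrepancy beyond partial coloring," STOC, 2017.

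[16] N. Bansal, "On a generalization of iterated and randomized rounding," STOC, 2019.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[18] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

## Appendix A. Proof of Lemma 1

Let $X^t$, $F^t$ and $\Xi^t$ have rows $\theta_i^t-\bar\theta^t$, $\nabla f_i(\theta_i^t)$ and $\nabla\ell(\theta_i^t;z_i^{t+1})-\nabla f_i(\theta_i^t)$, respectively. Write $\mathbb E_t$ for expectation given the iterates up to time $t$. Conditionally, the rows of $\Xi^t$ are independent and centered. By A3, row $i$ has norm at most $\sqrt k$ and second moment at most $V_i$.

*Descent.* Put $b^t=\frac1n\sum_i\nabla f_i(\theta_i^t)-\nabla f(\bar\theta^t)$. Smoothness and $\gamma\le1$ give
$$\mathbb E_tf(\bar\theta^{t+1})\le f(\bar\theta^t)-\frac\gamma2\|\nabla f(\bar\theta^t)\|^2+\frac\gamma2\|b^t\|^2+\frac{\gamma^2V}{2n}.\tag{16}$$
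For a unit vector $e$, the map $g(z)=\nabla^2\ell(\bar\theta^t;z)e$ is 1-Lipschitz. Taylor's theorem gives $e^\top b^t\le\langle G[g],X^t\rangle+\frac12|X^t|^2$. Since $PX^t=X^t$, the Cauchy–Schwarz inequality yields
$$\|b^t\|\le\sqrt H\,|X^t|_++\tfrac12|X^t|^2.\tag{17}$$

*Consensus.* We have $X^{t+1}=Y^t-\gamma P\Xi^t$, where $Y^t=WX^t-\gamma PF^t$. Comparing $F^t$ with $G[\nabla\ell(\bar\theta^t;\cdot)]$ gives
$$|F^t|_-\le\sqrt H+|X^t|/\sqrt\rho\le\sqrt H+|X^t|_+/\rho.$$
For $\nu\in(0,1]$, convexity gives $((1-\nu)x+y)^2\le(1-\nu)x^2+y^2/\nu$. Apply this along $u_2,\dots,u_n$ and use $\gamma\le\rho/2$:
$$|Y^t|^2\le|X^t|^2-|X^t|_+^2+\gamma^2|F^t|_-^2\le|X^t|^2-\tfrac12|X^t|_+^2+2\gamma^2H.\tag{18}$$
Also, $\mathbb E_t|X^{t+1}|^2\le|Y^t|^2+\gamma^2k$ and $X^0=0$. Summing over $t$,
$$\frac1T\sum_{t<T}\mathbb E|X^t|_+^2\le2\gamma^2(2H+k).\tag{19}$$

*Fourth moment.* Write $|X^{t+1}|^2=|Y^t|^2+\eta+\zeta$, with $\eta=-2\gamma\langle Y^t,P\Xi^t\rangle$ and $\zeta=\gamma^2|P\Xi^t|^2$. Then $\mathbb E_t\eta=0$, $\eta^2\le4\gamma^2k|Y^t|^2$ and $0\le\zeta\le\gamma^2k$. Expanding the square gives
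$$\mathbb E_t|X^{t+1}|^4\le(|Y^t|^2+5\gamma^2k)^2.$$
By (18) and Minkowski's inequality, $m_t=(\mathbb E|X^t|^4)^{1/2}$ satisfies $m_{t+1}\le(1-\rho/2)m_t+\gamma^2(2H+5k)$. Hence
$$m_t\le2\gamma^2(2H+5k)/\rho\le\gamma(2H+5k).$$
Together with (17) and (19), this gives $\frac1T\sum_{t<T}\mathbb E\|b^t\|^2\lesssim\gamma^2(1+H^2)$. Summing (16) completes the proof. ∎

## Appendix B. Proof of Lemma 2

Write $R=R(\mathsf S,\gamma,T)$. We use one loss for each term.

*Slow descent.* Take $\ell=\frac\mu2\theta^2-\sqrt\mu\,\theta$ with $\mu=\min\{1,1/(4\gamma T)\}$. Then $f'(\bar\theta^t)^2=\mu(1-\gamma\mu)^{2t}\ge\mu/2$ for $t<T$. If $\gamma T\le1$, this gives $R\ge1/8$ and we are done. From now on, assume $\gamma T>1$, so that
$$R\ge1/(8\gamma T).\tag{20}$$

*Variance.* Take $\ell=\frac12\|\theta\|^2-\theta^\top(z-\bar z)$, where $\bar z$ is the mean of $\mathsf B$. Then
$$\mathbb E\|\nabla f(\bar\theta^t)\|^2=\frac{\gamma V}{(2-\gamma)n}\big(1-(1-\gamma)^{2t}\big).$$
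Averaging over $t$ and using (20) gives $\gamma V/(2n)\le R+k/(\gamma T)\lesssim R$.

*Heterogeneity.* Let $g$ be 1-Lipschitz. Subtracting its mean does not change $|G[g]|_-$, so assume $\int g\,d\mathsf B=0$. Then $\|g\|\le\sqrt k$, and $G=G[g]$ satisfies $PG=G$.

Fix a smooth $\chi$ that equals 1 on $[0,1]$ and 0 on $[4,\infty)$. For $\theta=(x,y)$ with $y\in\mathbb R$, set
$$\ell(\theta;z)=\tfrac14\|\theta\|^2-\epsilon\,\chi(\|\theta\|^2)(1+y)\,g(z)^\top x.$$
The function $\chi(\|\theta\|^2)(1+y)a^\top x$ is linear in $a$. Its first three derivatives in $\theta$ have operator norm at most an absolute constant times $\|a\|$. Hence A3 holds for some $\epsilon=\epsilon(k)\in(0,1/(4\sqrt k)]$, and $f(\theta)=\frac14\|\theta\|^2$.

All iterates stay in the unit ball. Indeed, $W-\frac\gamma2I$ has nonnegative entries, so by induction $\|\theta_i^{t+1}\|\le1-\gamma/2+2\gamma\epsilon\sqrt k\le1$. The cutoff is therefore never active.

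Let $U^t$ have rows $\mathbb E(x_i^t,1+y_i^t)$. Let $\mathcal K$ act on row $i$ by $(x,y)\mapsto(yG_i,G_i^\top x)$. This operator is self-adjoint and has norm at most $\sqrt k$. Since each sample is independent of the current iterate,
$$U^{t+1}=U^t-\mathcal AU^t+\tfrac\gamma2U^0,\qquad\mathcal A=\Delta+\tfrac\gamma2I-\gamma\epsilon\mathcal K\succeq\tfrac\gamma4I.$$
Average over $t<T$, apply $\mathcal A^{-1}$, and take the inner product with $U^0$. As $|U^0|=1$ and $|U^T-U^0|\le1$, we get
$$1+\frac1T\sum_{t<T}\mathbb E\bar y^t\ge\frac\gamma2\langle U^0,\mathcal A^{-1}U^0\rangle-\frac4{\gamma T}.\tag{21}$$

For every $U$, we have $\langle U^0,\mathcal A^{-1}U^0\rangle\ge2\langle U^0,U\rangle-\langle U,\mathcal AU\rangle$. Choosing $U=\frac2\gamma\big(\gamma\epsilon(\Delta+\frac\gamma2I)^{-1}G,\ \mathbf 1\big)$ gives
$$\frac\gamma2\langle U^0,\mathcal A^{-1}U^0\rangle\ge1+2\gamma\epsilon^2\big\langle G,(\Delta+\tfrac\gamma2I)^{-1}G\big\rangle\ge1+\epsilon^2\min\{\gamma,\rho\}|G|_-^2.$$
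The last step uses $2\gamma/(\nu+\gamma/2)\ge\min\{\gamma,\rho\}/\nu$ for $\nu\ge\rho$.

The left side of (21) is at most $1+2\sqrt R$. By (20) and $\gamma T>1$, we also have $1/(\gamma T)\le\sqrt{8R}$. Taking the supremum over $g$ gives $\min\{\gamma,\rho\}H\lesssim\sqrt R$. ∎

## Appendix C. Proof of Lemma 3

We discard the off-diagonal terms of a positive kernel, a device from the theory of irregularities of distribution [11].

Define $\delta$ by $\beta(2\pi)^{k/2}\delta^k=s/(8n)$. Let $g$ be a Hilbert-valued feature map of the kernel $\delta^2\exp(-\|z-z'\|^2/(2\delta^2))$. It is 1-Lipschitz because $1-e^{-x}\le x$. The Gram matrix $\Gamma$ of the rows of $G[g]$ satisfies
$$\Gamma_{ij}\ge0,\qquad\Gamma_{ii}\ge\delta^2-V_i,\qquad\frac1{n^2}\sum_{i,j}\Gamma_{ij}\le\beta(2\pi)^{k/2}\delta^{k+2}=\frac{\delta^2s}{8n}.$$

Let $t=\lfloor1/(2\nu_s)\rfloor$. By A4, each diagonal entry of $W^t$ equals $\operatorname{tr}(W^t)/n\ge s(1-\nu_s)^t/n\ge s/(2n)$. Moreover, $1/\nu\ge(t+1)(1-\nu)^t$ on $(0,1]$, so $\Delta^+\succeq(t+1)(W^t-\mathbf 1\mathbf 1^\top/n)$.

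For $c$ small enough, $V\le\delta^2/2$. Therefore
$$H\ge(t+1)\Big(\frac s{2n}(\delta^2-V)-\frac{\delta^2s}{8n}\Big)\ge\frac{\delta^2s}{16n\nu_s}.$$
Since $\delta^2\asymp(s/n)^{2/k}$, the lemma follows. ∎

## Appendix D. Proof of Lemma 4

Put $M=8n/s$. For $c$ small enough, $6\sqrt V\le c_0M^{-1/k}$. By (6), this forces $M<n$. Define
$$\mathcal E(\psi)=\psi^\top\Delta\psi=\tfrac12\sum_{i,j}W_{ij}(\psi_i-\psi_j)^2,\qquad K=\frac{24\,nH}{c_0^2M^{1-2/k}}.$$
It suffices to show that $K\gtrsim1/(\nu_s\log n)$ in general, and that $K\gtrsim1/\nu_s$ on tori.

*Step 1: the split forces an inequality on the graph.* We claim that every $\psi\ge0$ with $|\operatorname{supp}\psi|\le M$ satisfies
$$\|\psi\|_1^2\le K\,|\operatorname{supp}\psi|\,\mathcal E(\psi).\tag{22}$$
Assume $\psi\ne0$ and put $b=\lfloor M/|\operatorname{supp}\psi|\rfloor$. Let $\varphi$ be the sum of the images of $\psi$ under $b$ independent, uniformly random symmetries of $W$. By A4, the mean of each image is a constant vector. Hence
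$$\mathbb E\,\mathcal E(\varphi)=b\,\mathcal E(\psi),\qquad\mathbb E\sum_i\varphi_i\sqrt{V_i}\le b\|\psi\|_1\sqrt V.$$
By Markov's inequality, we can fix a realization in which both quantities are at most three times these bounds.

Take $g(z)=\operatorname{dist}(z,\{c_i:\varphi_i>0\})$ and $G=G[g]$. On the support of $\varphi$, we have $G_i\le\sqrt{V_i}$. By (5), the average of all the $G_i$ is at least $c_0M^{-1/k}$. Thus
$$\tfrac12c_0M^{-1/k}\,b\|\psi\|_1\le-\varphi^\top PG\le\sqrt{\mathcal E(\varphi)\,nH}\le\sqrt{3b\,\mathcal E(\psi)\,nH}.$$
Squaring and using $b\ge M/(2|\operatorname{supp}\psi|)$ proves (22). Taking $\psi$ to be a coordinate vector shows that $K\ge1$.

*Step 2: tori.* Let $a$ be the largest integer with $(2a-1)^D\le M$. Take $\psi_i=(a-\|i\|_\infty)_+$, with distance measured on the torus. Then $\|\psi\|_1\gtrsim a^{D+1}$, while $|\operatorname{supp}\psi|$ and $\mathcal E(\psi)$ are $O(a^D)$. So (22) gives $K\gtrsim a^2\asymp(n/s)^{2/D}\asymp1/\nu_s$.

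*Step 3: general networks.* We first apply dyadic truncation, as in [12]. Let $\varphi\ge0$ have support of size at most $M$. For $j\in\mathbb Z$, set
$$\psi^{(j)}=\min\{(\varphi-2^j)_+,2^j\},\qquad a_j=4^j\,|\{i:\varphi_i>2^j\}|.$$
Along each edge, the increments of the $\psi^{(j)}$ have one sign and sum to the increment of $\varphi$. Hence $\sum_j\mathcal E(\psi^{(j)})\le\mathcal E(\varphi)$.

By (22), $a_{j+1}^2\le16Ka_j\mathcal E(\psi^{(j)})$. Taking square roots, summing, and applying Cauchy–Schwarz gives $\sum_ja_j\le16K\mathcal E(\varphi)$. Since $\|\varphi\|^2\le4\sum_ja_j$,
$$\|\varphi\|^2\le64K\,\mathcal E(\varphi).\tag{23}$$

We finish with the spectral profile argument of [13]. Let $p_t$ be the first column of $W^t$. By A4, $h_t=\|p_t\|^2$ equals $\operatorname{tr}(W^{2t})/n$, which is nonincreasing in $t$.

Suppose $h_t\ge4/M$, and let $\varphi=(p_t-h_t/4)_+$. Since $p_t$ is a probability vector, $\varphi$ has support of size at most $M$, and $\|\varphi\|^2\ge h_t/2$. Also, $\mathcal E(\varphi)\le\mathcal E(p_t)\le h_t-h_{t+1}$. So (23) gives $h_{t+1}\le(1-1/(128K))h_t$.

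As $h_0=1$ and $1/n<4/M$, it follows that $h_t<4/M=s/(2n)$ at $t=\lceil128K\log n\rceil$. On the other hand, $h_t\ge(s/n)(1-2t\nu_s)$. Hence $4t\nu_s>1$, and $K\gtrsim1/(\nu_s\log n)$. ∎

## Appendix E. Proof of Lemma 5

We use Lemmas 6 and 7 from Appendix F. Let $A_l$ be the matrix obtained by applying $\nu\mapsto1/\max\{\nu,\nu_{s_l+1}\}$ to $\Delta$. It agrees with $\Delta^+$ on vectors orthogonal to $u_1,\dots,u_{s_l}$. By A4, all its diagonal entries equal
$$\tau_l=\frac{\operatorname{tr}A_l}n\le\frac2n\sum_{l'\ge l}\frac{s_{l'}}{\nu_{s_{l'}+1}}.\tag{24}$$

*The split.* Halve the cube repeatedly, cycling through the coordinates. Level $j$ is a partition into $2^j$ cells of diameter $O(2^{-j/k})$. Stop at level $j^*=\lfloor\log_2(n/r)\rfloor$.

We assign to each cell $\omega$ a weight vector $p^\omega\in[0,1]^n$, starting with $p^{\mathsf Z}=\mathbf 1$. Suppose $\omega$ has positive mass and children $\omega',\omega''$. Put $\lambda=\mathsf B(\omega')/\mathsf B(\omega)$, take $x^\omega$ from Lemma 6 applied to $(p^\omega,\lambda)$, and set
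$$p^{\omega'}=\lambda p^\omega+x^\omega,\qquad p^{\omega''}=p^\omega-p^{\omega'}.$$
By Lemma 6(a), at every level $j\le j^*$,
$$\sum_\omega p^\omega=\mathbf 1,\qquad\mathbf 1^\top p^\omega=n\mathsf B(\omega),\qquad\sum_\omega|\operatorname{supp}p^\omega|\le n+4r2^j\le5n.\tag{25}$$
Cells of zero mass receive zero weight and are discarded. Define $\mathsf B_i=\sum_\omega p_i^\omega\,\mathsf B(\cdot\mid\omega)$, summing over level $j^*$. By (25), this is a split of $\mathsf B$.

*Variance.* An agent whose weight lies in a single cell of level $j$ has $V_i\lesssim2^{-2j/k}$. At most $4r2^j$ agents lose this property between levels $j$ and $j+1$. Since $k\ge3$,
$$V\lesssim2^{-2j^*/k}+\frac rn\sum_{j<j^*}2^{j(1-2/k)}\lesssim(r/n)^{2/k}.$$

*Choice of the vectors.* With the earlier levels fixed, draw the $x^\omega$ of level $j$ independently, and put $v_\omega=(\Delta^+/n)^{1/2}x^\omega$. Lemma 6(a), (b) and (25) give
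$$\sum_\omega\mathbb E\,v_\omega v_\omega^\top\preceq\frac{I}{n\nu_{r+1}}.$$
At most $\min\{2^j,5n/(4s_l)\}$ cells have $|\operatorname{supp}p^\omega|\ge4s_l$. So Lemma 6(c) gives
$$\sum_\omega\mathbb E\|v_\omega\|^2\le10\sum_l\tau_l\min\{2^js_l/n,1\}.$$
By Lemma 7, we can fix a realization such that, for all vectors $a_\omega$ of norm at most one,
$$\Big|\sum_\omega x^\omega a_\omega^\top\Big|_-\lesssim\sqrt{\frac{2^j}{n\nu_{r+1}}}+\sum_l\sqrt{\tau_l\min\{2^js_l/n,1\}}.\tag{26}$$

*Heterogeneity.* Let $g$ be 1-Lipschitz, and let $g_\omega$ be its mean under $\mathsf B(\cdot\mid\omega)$. For a cell of zero mass, use any value of $g$ on that cell. Telescoping over the levels gives
$$G[g]=\mathbf 1g_{\mathsf Z}^\top+\sum_{j<j^*}\ \sum_{\omega\text{ at level }j}x^\omega(g_{\omega'}-g_{\omega''})^\top,$$
where $\|g_{\omega'}-g_{\omega''}\|\lesssim2^{-j/k}$. Multiply (26) by $2^{-j/k}$ and sum over $j$. Since $0<1/k<1/2$, the sums are geometric, and
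$$\sqrt H\lesssim\frac{(n/r)^{1/2-1/k}}{\sqrt{n\nu_{r+1}}}+\sum_l(s_l/n)^{1/k}\sqrt{\tau_l}.$$
Finally, insert (24), bound the square root of the sum by the sum of the square roots, and use $\sum_{l\le l'}s_l^{1/k}\lesssim s_{l'}^{1/k}$. This gives (13). ∎

## Appendix F. Auxiliary Lemmas

The first lemma adapts iterated rounding [14] and its sub-isotropic refinements [15], [16]. Here the constraints are Laplacian eigenvectors, and the fastest ones are released first. We keep the notation $s_l$, $A_l$, $\tau_l$.

**Lemma 6 (Rounding).** *Assume A1 and A4. Let $p\in[0,1]^n$ and $\lambda\in[0,1]$. There is a finitely supported random vector $x$, with $0\le\lambda p+x\le p$ coordinatewise, such that:*

*(a) $x\perp u_1,\dots,u_r$, and fewer than $4r$ indices satisfy $0<\lambda p_i+x_i<p_i$;*

*(b) $\mathbb E\,xx^\top\preceq\operatorname{diag}(p)$;*

*(c) $\mathbb E\,x^\top\Delta^+x\le8\sum_{l:\,4s_l\le|\operatorname{supp}p|}s_l\tau_l$.*

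*Proof.* Fix $Q\succeq0$. We first construct $x$ satisfying (a), (c) and
$$\mathbb E\,x^\top Qx\le\sum_iQ_{ii}p_i.\tag{27}$$

Start from $x=0$. Call $i$ *active* if $0<\lambda p_i+x_i<p_i$. While the number $a$ of active indices is at least $4r$, let $l$ be the index with $4s_l\le a<8s_l$. We say that the process is in phase $l$. Choose $w\ne0$, supported on the active indices, with
$$w\perp u_1,\dots,u_{s_l},\qquad w^\top Qw\le4\sum_iQ_{ii}w_i^2,\qquad w^\top A_lw\le4\tau_l\|w\|^2.$$

Such a $w$ exists. Restrict $Q$ to the active indices, discard its zero rows and columns, and scale it to unit diagonal. The trace is then at most $a$, so at most $a/4$ eigenvalues exceed 4. The second condition therefore holds on a subspace of codimension at most $a/4$. The same argument applies to $A_l$, and the first condition imposes at most $a/4$ equations.

Move $x$ to one of the two endpoints of the feasible segment in direction $w$, with probabilities that make the increment centered. At least one index becomes inactive and stays so. The process stops within $n$ steps, and then (a) holds.

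The increments are martingale differences. Each final $x_i$ is centered and lies in an interval of length $p_i$, so $\mathbb Ex_i^2\le p_i^2/4$. Thus $\mathbb E\,x^\top Qx\le4\sum_iQ_{ii}\mathbb Ex_i^2$, which gives (27).

Phase $l$ occurs only if $4s_l\le|\operatorname{supp}p|$. When it begins, fewer than $8s_l$ coordinates can still move, and each has conditional variance at most $1/4$. So its increments $\delta$ satisfy $\mathbb E\sum\|\delta\|^2\le2s_l$. Each of them has $\delta^\top\Delta^+\delta=\delta^\top A_l\delta\le4\tau_l\|\delta\|^2$. Summing over the phases gives (c).

It remains to remove the dependence on $Q$. The feasible vectors satisfying (a) form a compact set. Among finitely supported laws on this set, those satisfying (c) have second-moment matrices $\Sigma$ forming a compact convex set. By (27), for every $Q\succeq0$ of trace one, some such $\Sigma$ has $\operatorname{tr}\big(Q(\Sigma-\operatorname{diag}p)\big)\le0$. The minimax theorem gives a single $\Sigma$ that works for all $Q$. This is (b). ∎

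**Lemma 7 (Uniform Bound).** *Let $v_1,\dots,v_J$ be independent, finitely supported random vectors with $\sum_j\mathbb E\,v_jv_j^\top\preceq\alpha I$. Some realization satisfies*
$$\Big\|\sum_jv_ja_j^\top\Big\|_F\le\sqrt{\frac\pi2}\left(\sqrt{J\alpha}+2\Big(\sum_j\mathbb E\|v_j\|^2\Big)^{1/2}\right)$$
*simultaneously for all vectors $a_j$ of norm at most one, in any dimension.*

*Proof.* Let
$$\Lambda=\max_{\epsilon\in\{\pm1\}^J}\Big\|\sum_j\epsilon_jv_j\Big\|=\sup_{\|u\|\le1}\sum_j|u^\top v_j|.$$
For each fixed $u$, Cauchy–Schwarz gives $\mathbb E\sum_j|u^\top v_j|\le\sqrt{J\alpha}$. Now let the $\epsilon_j$ be independent uniform signs. The contraction inequality [17] states that $\mathbb E\sup_{t\in\mathcal T}\sum_j\epsilon_j|t_j|\le\mathbb E\sup_{t\in\mathcal T}\sum_j\epsilon_jt_j$ for bounded $\mathcal T\subset\mathbb R^J$. Symmetrization followed by contraction gives
$$\mathbb E\Lambda-\sqrt{J\alpha}\le2\,\mathbb E\sup_{\|u\|\le1}\sum_j\epsilon_j|u^\top v_j|\le2\,\mathbb E\Big\|\sum_j\epsilon_jv_j\Big\|\le2\Big(\sum_j\mathbb E\|v_j\|^2\Big)^{1/2}.$$

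Fix a realization with $\Lambda\le\mathbb E\Lambda$. The positive semidefinite Grothendieck inequality (see [18]) states that, for $\Gamma\succeq0$ and $\|a_j\|\le1$,
$$\sum_{j,j'}\Gamma_{jj'}\,a_j^\top a_{j'}\le\frac\pi2\max_{\epsilon\in\{\pm1\}^J}\epsilon^\top\Gamma\epsilon.$$
Applying it to $\Gamma_{jj'}=v_j^\top v_{j'}$ completes the proof. ∎
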